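\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pmm}{\{-1,1\}}
\newcommand{\Popt}{\mathsf{P}_{opt}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\Lone}{\mathcal{L}_1}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{A Sharp Error Threshold for Agnostic PAC Learning of
Polynomially Approximated Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
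We consider agnostic PAC learning of classes whose members are within square
error $\epsilon^2$ of degree-$k$ polynomials. With $\Popt$ the optimal error of
the class, Heidari and Szpankowski obtained error $2\Popt+3\epsilon$ by $\Ltwo$
regression, and $\Lone$ regression is known to give $\Popt+\epsilon/2$. We prove
that, under any distribution, hinge-loss regression of the same degree attains
\[
\Popt+\frac{\epsilon^2}{4}+\epsilon\sqrt{\frac{\Popt}{2}+\frac{\epsilon^2}{16}}.
\]
This expression, capped at $1/2$, is an exact computational threshold. Improving
it by any constant is NP-hard for learners that output a degree-$k$ polynomial
threshold function. For statistical query learners with arbitrary outputs and
the accuracy of $d^{2k-\Omega(1)}$ samples in dimension $d$, it takes
$\exp(d^{\Omega(1)})$ queries. Under product distributions on the Boolean cube,
we show that degree $O(k\log^2(1/\gamma))$ gives error
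$\Popt+\epsilon^2/2+\gamma$, in which the term $\epsilon^2/2$ is
information-theoretically optimal.
\end{abstract}

\section{Introduction}
We study the accuracy of polynomial methods for binary classification in the
agnostic PAC model \cite{KSS}. A learner receives independent samples from an
unknown distribution $D$ on $\mathcal{X}\times\pmm$. Its error is compared with
$\Popt$, the least error in a given concept class. Our assumption on the class is
that each member has $\Ltwo$ distance at most $\epsilon$ from a polynomial of
degree $k$.

The main theorem of Heidari and Szpankowski \cite{HS21} bounds the error of
$\Ltwo$-polynomial regression for such a class by $2\Popt+3\epsilon$, plus a term
that vanishes with the sample size. The $\Lone$ regression of Kalai, Klivans,
Mansour and Servedio \cite{KKMS} has error $\Popt+\epsilon/2$ and remains the
standard method \cite{PSW}. Neither guarantee is the best possible. Exhaustive
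search attains $\Popt+\epsilon^2/2$, whereas $\Lone$ regression can lose nearly
$\epsilon/2$ even when $\Popt=0$. We verify both facts below.

In this paper, we show that a single linear program attains the error $\Phi$
determined by
\[
\Phi=\Popt+\epsilon\sqrt{\Phi/2}.
\]
The coefficient of $\Popt$ is one, and the excess error drops from order
$\epsilon$ to at most $\epsilon\sqrt{\Popt/2}+\epsilon^2/2$. For example, at
$\Popt=\epsilon=0.01$ the bounds of \cite{HS21}, \cite{KKMS} and this paper are
$0.05$, $0.015$ and less than $0.0108$. We then prove computational lower bounds
that match $\Phi$ exactly, for every degree $k$ and all positive values of
$\Popt$ and $\epsilon$.

\subsection{Our approach}
Let a polynomial $p$ approximate a concept $c$. The hinge loss does not charge
for overshooting the label. We may therefore scale $p$ up slightly, so that small
residuals $c-p$ cost nothing on the points that $c$ classifies correctly.
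Optimizing the scale gives $\Phi$.

The equality case of this short argument suggests the hard instances. On a part
of the space, the label $Y$ is uniform and the residual is $c-p=sY$ for a
constant $s$. The concept has correlation $s$ with $Y$, yet the mean and variance
of $p$ are the same for both labels. We hide such a polynomial in a Label Cover
instance for NP-hardness, and in a random direction for the query lower bound. To
pass from degree one to degree $k$ in the first construction, we place the data
very near a variety whose degree-$k$ equations are known explicitly.

For product distributions, we first replace $p$ by a smooth approximator that is
bounded by an absolute constant. A fixed univariate polynomial then squares its
pointwise error.

\subsection{Summary of the Results}
Let $\Phi^*=\min\{\Phi,1/2\}$. Apart from terms that vanish with the sample size,
our results are as follows.

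\textbf{1)} Under any distribution, hinge-loss regression of degree $k$ has
expected error at most $\Phi^*$ (Theorem~\ref{thm:main}). It needs neither
$\epsilon$ nor $\Popt$ as input.

\textbf{2)} For every constant $\gamma>0$, error $\Phi^*-\gamma$ cannot be
guaranteed by
\begin{itemize}
\item a polynomial-time learner that outputs the sign of a degree-$k$ polynomial,
unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem~\ref{thm:np});
\item a learner with arbitrary output that makes $\exp(d^{o(1)})$ statistical
queries, each with the accuracy of $d^{2k-\Omega(1)}$ samples
(Theorem~\ref{thm:sq}).
\end{itemize}
We do not settle the case of learners that have both an unrestricted output and
$d^{2k-o(1)}$ or more samples.

\textbf{3)} If the marginal is a product distribution on $\pmm^d$, degree
$O(k\log^2(1/\gamma))$ gives error $\Popt+\epsilon^2/2+\gamma$
(Theorem~\ref{thm:product}).

\subsection{Related Works}
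Learning by low-degree approximation goes back to \cite{LMN}, and its first
agnostic analysis is in \cite{KSS}. Least squares attains $\Popt$ in the special
case of juntas \cite{HS23}. The hinge loss is that of support-vector machines
\cite{CV}. Its use with polynomial features in place of $\Lone$ regression, and
the random-threshold rounding that we use, are already in \cite{KKMS}. Thus what
is new in Theorem~\ref{thm:main} is the guarantee, not the algorithm. Other
optimality results concern convex surrogates under a margin condition
\cite{BLSS}, or the degree needed under Gaussian marginals \cite{DKPZ21}.

Feldman, Kothari and Vondr\'ak \cite{FKV} construct $\Lone$ approximators on the
cube with the noise operator, and Pesenti, Slot and Wiedmer \cite{PSW} give the
Gaussian analogue. For the present classes, that construction reaches error
$\Popt+\epsilon^2/2+\gamma$ at degree $O(k\gamma^{-1}\log(1/\gamma))$.
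Theorem~\ref{thm:product} makes the dependence on $1/\gamma$ polylogarithmic. Its
last step uses the reduction from product distributions to the uniform cube found
in \cite{BOW}.

Hardness of agnostic learning with threshold outputs is well studied
\cite{FGRW,DOSW,BGS}. These results make no promise of $\Ltwo$ approximation, and
their threshold is $1/2$. Our degree-one reduction uses moment matching as in
\cite{FGRW}, and it takes its subspace and decoding argument from
\cite{GRSW,BRS}. Our query bound builds on the hidden-direction method of
\cite{DKS}. Related quadratic sample barriers appear for Gaussian mixtures in
\cite{DDW,DKPZ23}.

\section{Preliminaries}
\noindent\textbf{Notation:}
Inputs lie in $\mathcal{X}\subseteq\RR^d$, and their distribution is assumed to
have finite moments. Functions of $(X,Y)$ carry the inner product
$\ip{f}{g}=\EE[fg]$ and the norms $\norm{f}_r=(\EE|f|^r)^{1/r}$. We write
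$\err(g)=\PP\{Y\neq g(X)\}$, $t_+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$, and we set
$\sign[0]=1$. The space $\Pk$ of polynomials of degree at most $k\geq1$ has
dimension at most $m=\binom{d+k}{k}$. A degree-$k$ polynomial threshold function
(PTF) is a function $\sign[p]$ with $p\in\Pk$.

\subsection{The Error Curve}
For $\eta,\epsilon\geq0$ define
\[
\Phi(\eta,\epsilon)=\eta+\frac{\epsilon^2}{4}
+\epsilon\sqrt{\frac{\eta}{2}+\frac{\epsilon^2}{16}},
\qquad \Phi^*(\eta,\epsilon)=\min\Big\{\Phi(\eta,\epsilon),\frac12\Big\}.
\]
Solving a quadratic in $\sqrt\Phi$ shows that $\Phi$ is the largest solution of
$\Phi=\eta+\epsilon\sqrt{\Phi/2}$. For $\epsilon>0$, the number
$s=\epsilon/\sqrt{2\Phi}$ therefore lies in $(0,1]$ and satisfies
\begin{equation}\label{eq:param}
\eta=\Phi\,(1-s),\qquad \epsilon^2=2\Phi s^2.
\end{equation}
Subadditivity of the square root and the inequality
$\epsilon\sqrt{\Phi/2}\leq\Phi/2+\epsilon^2/4$ give, respectively,
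\begin{equation}\label{eq:simple}
\Phi\leq\eta+\epsilon\sqrt{\eta/2}+\epsilon^2/2,
\qquad \Phi\leq2\eta+\epsilon^2/2.
\end{equation}
If $\epsilon>0$ and $\eta+\epsilon/2<1/2$, then $\Phi<1/2$, and hence
$\Phi<\eta+\epsilon/2$. So $\Phi$ is strictly below the $\Lone$ bound whenever
that bound is nontrivial.

\section{PAC Learning with Hinge-Loss Polynomial Regression}
Algorithm~\ref{alg} fits a polynomial and then selects a threshold. The first
step is a linear program, and the second is done by sorting. The running time is
polynomial in $m$ and the size of the sample.

\begin{algorithm}
\caption{PAC Learning with Hinge-Loss Polynomial Regression}\label{alg}
\textbf{Input:} Degree $k$ and samples $(x(i),y(i))$, $i\in[n]$, with $n\geq2$.
\begin{algorithmic}[1]
\State Compute $\hat p\in\Pk$ minimizing
$\frac1n\sum_i\big(1-y(i)p(x(i))\big)_+$.
\State Choose $\theta\in[-1,1]$ for which $\sign[\hat p-\theta]$ makes the fewest
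mistakes on the sample.
\State \Return $\hat g=\sign[\hat p-\theta]$.
\end{algorithmic}
\end{algorithm}

For a sufficiently large absolute constant $C$, put
\[
L(q)=\tfrac12\,\EE\big(1-Yq(X)\big)_+,\qquad
r_{m,n}(t)=C\min\Big\{\sqrt{\frac mn},\
\sqrt{\frac{t\,m\log n}{n}}+\frac{m\log n}{n}\Big\}.
\]
The next lemma collects standard arguments. Its proof is in
Appendix~\ref{app:alg}.

\begin{lem}\label{lem:alg}
For every $q\in\Pk$, the output of Algorithm~\ref{alg} satisfies
$\EE[\err(\hat g)]\leq L(q)+r_{m,n}(L(q))$.
\end{lem}

\section{Polynomially Approximated Class}
We work with the classes defined in \cite{HS21}.

\begin{definition}
A class $\mathcal{C}$ of functions $c:\mathcal{X}\to\pmm$ is
$(\epsilon,k)$-approximated under $D$ if each $c\in\mathcal{C}$ has some $p\in\Pk$
with $\norm{c-p}_2\leq\epsilon$. Its optimal error is
$\Popt=\inf_{c\in\mathcal{C}}\err(c)$.
\end{definition}

We first convert square error into hinge loss.

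\begin{lem}\label{lem:scale}
Let $c:\mathcal{X}\to\pmm$ have error $\eta$, and let $p$ be any function with
$\norm{c-p}_2\leq\epsilon$. Then some scalar multiple $q$ of $p$ satisfies
$L(q)\leq\Phi^*(\eta,\epsilon)$.
\end{lem}
\begin{proof}
Since $L(0)=1/2$, it suffices to attain $\Phi$. If $\epsilon=0$, take $q=p$.
Otherwise let $s$ be as in \eqref{eq:param} and take $q=p/(1-s/2)$. Every real
$r$ satisfies $(r-s/2)_+\leq r^2/(2s)$, because $(r-s)^2\geq0$. With $r=Y(c-p)$
this gives
\[
\Big(1-\frac s2-Yp\Big)_+\leq(1-Yc)+\Big(Y(c-p)-\frac s2\Big)_+
\leq(1-Yc)+\frac{(c-p)^2}{2s}.
\]
Take expectations and divide by $2-s$. By \eqref{eq:param},
\[
L(q)\leq\frac{2\eta+\epsilon^2/(2s)}{2-s}
=\frac{2\Phi(1-s)+\Phi s}{2-s}=\Phi.\qedhere
\]
\end{proof}

\subsection{PAC Learning Bounds}
Our first main result improves Theorem~1 of \cite{HS21} under the same hypothesis
and at the same degree.

\begin{theorem}\label{thm:main}
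Let $\mathcal{C}$ be $(\epsilon,k)$-approximated under an arbitrary distribution
$D$, and let $\Phi^*=\Phi^*(\Popt,\epsilon)$. Algorithm~\ref{alg} with degree $k$
has expected error at most $\Phi^*+r_{m,n}(\Phi^*)$. In particular,
\[
\EE[\err(\hat g)]\leq\Popt+\epsilon\sqrt{\frac{\Popt}{2}}+\frac{\epsilon^2}{2}
+O\Big(\sqrt{\frac mn}\Big).
\]
\end{theorem}
\begin{proof}
For each $c\in\mathcal{C}$, apply Lemma~\ref{lem:alg} to the polynomial given by
Lemma~\ref{lem:scale}. Both $\Phi^*$ and $r_{m,n}$ are continuous and
nondecreasing, so we may let $\err(c)$ tend to $\Popt$. The last claim follows
from \eqref{eq:simple}.
\end{proof}

The second expression in $r_{m,n}$, together with \eqref{eq:simple}, gives a
single bound for approximation and sampling.

\begin{corollary}
With $\bar\epsilon^{\,2}=\epsilon^2+m\log n/n$, the expected error is at most
$\Popt+O(\bar\epsilon\sqrt{\Popt}+\bar\epsilon^{\,2})$.
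\end{corollary}

\noindent\textbf{Comparison with $\Lone$ regression:}
No sharper analysis of $\Lone$ regression can give Theorem~\ref{thm:main}. Fix
$\epsilon\in(0,1)$ and $0<\beta<\epsilon/(1+\epsilon)$. Take independent uniform
signs $Y,\sigma$ and an independent $B\in\{0,1\}$ with $\PP\{B=0\}=\beta$. Let
$X=(Y(1+\epsilon\sigma),YB)$. The concept $\sign[x_1]$ has error zero and is at
distance $\epsilon$ from $x_1$.

Define $G=1$ when $B=0$, and $G=-\beta\sigma/((1-\beta)\epsilon)$ when $B=1$. Then
$GY$ is orthogonal to $1$, $X_1$ and $X_2$. Hence each $p\in\mathcal{P}_1$ obeys
$\EE|Y-p|\geq\EE[G(1-Yp)]=\beta$. As $|G|<1$ on $\{B=1\}$, equality forces $p=Y$
on that event, so $p=x_2$ is the unique minimizer. Every function of $x_2$ has
error at least $\beta/2$. Thus, with unlimited data, $\Lone$ regression can have
error arbitrarily close to $\epsilon/(2+2\epsilon)$, while our bound is
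$\epsilon^2/2$.

\medskip
\noindent\textbf{PAC bounds for product distributions:}
For independent features, a modest increase of the degree removes the term
$\epsilon\sqrt{\Popt/2}$. The reason is that the $\Lone$ error of a Boolean
function can be made the \emph{square} of its $\Ltwo$ error. We prove this in
Appendix~\ref{app:square}.

\begin{lem}\label{lem:square}
Let $X$ have a product distribution on $\pmm^d$. Suppose that $c:\pmm^d\to\pmm$
and $p\in\Pk$ satisfy $\norm{c-p}_2\leq\epsilon$. For each $\gamma\in(0,1/2)$ there
is a polynomial $q$ of degree at most $K=O(k\log^2(1/\gamma))$ with
$\norm{c-q}_1\leq\epsilon^2+\gamma$. The implied constant is absolute.
\end{lem}

\begin{theorem}\label{thm:product}
Suppose that the marginal of $D$ is a product distribution on $\pmm^d$ and that
$\mathcal{C}$ is $(\epsilon,k)$-approximated. For $\gamma\in(0,1/2)$,
Algorithm~\ref{alg} with degree $K=O(k\log^2(1/\gamma))$ has expected error at
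most
\[
\Popt+\frac{\epsilon^2}{2}+\gamma+O\Big(\sqrt{\frac{(d+1)^K}{n}}\Big).
\]
\end{theorem}
\begin{proof}
For $c\in\mathcal{C}$, the polynomial of Lemma~\ref{lem:square} satisfies
$L(q)\leq\frac12\norm{Y-q}_1\leq\err(c)+(\epsilon^2+\gamma)/2$. Apply
Lemma~\ref{lem:alg} with degree $K$ and take the infimum over $c$.
\end{proof}

\section{Optimality of the Bounds}
We begin with what unlimited computation can do. If $\theta$ has density
$1-|\theta|$ on $[-1,1]$, then $\PP\{\sign[t-\theta]\neq b\}\leq(t-b)^2/2$ for all
$t\in\RR$ and $b\in\pmm$. So $\norm{c-p}_2\leq\epsilon$ implies that some
$\sign[p-\theta]$ has error at most $\err(c)+\epsilon^2/2$. Minimizing the
empirical error over degree-$k$ PTFs therefore attains
$\Popt+\epsilon^2/2+O(\sqrt{m/n})$.

The term $\epsilon^2/2$ is necessary, even for product distributions. Let
$\PP\{X_1=1\}=\epsilon^2$, and let the other coordinates be uniform. Every Boolean
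function that equals $1$ on $\{x_1=-1\}$ is at distance $\epsilon$ from
$(1-x_1)/2$. If the labels come from a random such function, then $\Popt=0$, but
any learner has expected error at least $\frac{\epsilon^2}{2}(1-n2^{1-d})$.

We now show that the entire gap between $\Popt+\epsilon^2/2$ and $\Phi^*$ is a
computational one. For the rest of the section fix $k\geq1$, $\eta\in(0,1/2]$,
$\epsilon\in(0,1]$ and $\gamma>0$, and write $\Phi^*=\Phi^*(\eta,\epsilon)$. Call
$D$ \emph{$k$-admissible} if there are $c:\mathcal{X}\to\pmm$ and $p\in\Pk$ with
$\err(c)\leq\eta$ and $\norm{c-p}_2\leq\epsilon$. On such distributions,
Algorithm~\ref{alg} attains $\Phi^*+\gamma$ from $O(m/\gamma^2)$ samples.

Both lower bounds use rational numbers $\beta,s\in(0,1)$ with
\begin{equation}\label{eq:hard}
\beta(1-s)/2<\eta,\qquad \beta s^2<\epsilon^2,\qquad \beta/2>\Phi^*-\gamma/2.
\end{equation}
To obtain them, take $\beta$ slightly below $2\Phi^*$, and then take $s$ close
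enough to the value in \eqref{eq:param}.

\subsection{Polynomial threshold outputs}
\begin{theorem}\label{thm:np}
Given an efficient sampler for a distribution $D$ on $\mathbb{Q}^d\times\pmm$, it
is NP-hard to distinguish the following cases:
\begin{enumerate}
\item $D$ is $k$-admissible;
\item every degree-$k$ PTF has error at least $\Phi^*-\gamma$.
\end{enumerate}
Hence, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no learner that runs in time
polynomial in $d$ and the bit length of an example, and that outputs a degree-$k$
PTF, has expected error at most $\Phi^*-2\gamma$ on all $k$-admissible
distributions.
\end{theorem}

We reduce from Smooth Label Cover. An instance is a regular graph $(V,E)$ with a
map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling
$\ell:V\to[R]$ satisfies $e=uv$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$.

\begin{fact}[\cite{GRSW}; see Theorem 2.1 of \cite{BRS}]\label{fact:lc}
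For all $\zeta,\kappa>0$ there are integers $R,R'$, and an integer $t$ depending
only on $\zeta$, for which the following holds. It is NP-hard to distinguish
instances in which some labeling satisfies all edges (YES) from those in which
every labeling satisfies less than a $\zeta$ fraction (NO), even when:
\begin{enumerate}
\item for each $v$ and $i\neq i'$, at most a $\kappa$ fraction of the edges $e$ at
$v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;
\item each preimage $\pi_{e,v}^{-1}(j)$ has at most $t$ elements;
\item for each $\alpha>0$, any $\alpha|V|$ vertices induce at least
$\alpha^2|E|/2$ edges.
\end{enumerate}
\end{fact}

Let $W$ be the subspace of vectors $w=(w_v)_{v\in V}$, $w_v\in\RR^R$, such that
\begin{equation}\label{eq:fold}
\sum_{i\in\pi_{e,u}^{-1}(j)}w_{u,i}=\sum_{i\in\pi_{e,v}^{-1}(j)}w_{v,i}
\qquad\text{for all } e=uv\in E,\ j\in[R'].
\end{equation}
We need two lemmas. The first is a scale-free form of the decoding argument in
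\cite{GRSW,BRS}. The second transfers hardness from degree one to degree $k$.
They are proved in Appendices~\ref{app:decode} and~\ref{app:lift}.

\begin{lem}\label{lem:decode}
Let $\alpha\in(0,1)$, $\zeta=\alpha^6/1024$ and $\kappa=\zeta/t^4$. In a NO
instance, every $w\in W$ has fewer than $\alpha|V|$ vertices $v$ with
$\norm{w_v}_\infty>\alpha\norm{w_v}_2$.
\end{lem}

\begin{lem}\label{lem:lift}
There is a randomized polynomial-time map from $(\mathbb{Q}\cap[-1,1])^N$ to
$\mathbb{Q}^{2N}$ with the following property. Let $D'$ arise from $D$ by applying
the map to the input and keeping the label. If $D$ is $1$-admissible, then $D'$
is $k$-admissible. If all degree-one PTFs have error at least $e$ under $D$, then
all degree-$k$ PTFs have error at least $e-\gamma/4$ under $D'$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Choose $\alpha\in(0,1)$ with $\alpha+2\alpha/\sqrt{1-s^2}\leq\gamma/4$, and take an
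instance with the parameters of Lemma~\ref{lem:decode}. The orthogonal projection
$\Pi$ onto $W$ is a rational matrix computable in polynomial time. Sample an
input $(x_0,x)$ and a label $Y$ as follows.
\begin{itemize}
\item With probability $1-\beta$, output $(x_0,x)=(1,0)$ and $Y=1$.
\item Otherwise draw $Y\in\pmm$ and $v\in V$ uniformly and independently. Given
these, draw independent signs $b_1,\dots,b_R$ of mean $sY$. Let
$\xi_{v,i}=b_i-sY$, and let all other blocks of $\xi$ be zero. Output
$(x_0,x)=(0,\Pi\xi)$ and $Y$.
\end{itemize}

In a YES instance, let $w$ be the indicator vector of a satisfying labeling
$\ell$. Then $w\in W$. Put $p=x_0+\ip{w}{x}$ and $c=\sign[p]$. In the first branch
$p=c=Y$. In the second, $p=b_{\ell(v)}-sY$ and $c=b_{\ell(v)}$. Hence
$\err(c)=\beta(1-s)/2$ and $\norm{c-p}_2^2=\beta s^2$. By \eqref{eq:hard}, the
distribution is $1$-admissible.

Consider a NO instance. On the second branch, any degree-one PTF equals
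$\sign[\ip{w_v}{\xi_v}-\theta]$ for some $w\in W$ and $\theta\in\RR$. Condition on
a vertex with $\norm{w_v}_\infty\leq\alpha\norm{w_v}_2$. If $w_v=0$, the
conditional error is $1/2$. Otherwise, given either label, the $\xi_{v,i}$ are
independent, centered, bounded by $2$, and of variance $1-s^2$. By the
Berry--Esseen theorem, both conditional laws of $\ip{w_v}{\xi_v}$ are within
Kolmogorov distance $2\alpha/\sqrt{1-s^2}$ of the same Gaussian. The conditional
error is thus at least $1/2-2\alpha/\sqrt{1-s^2}$. By Lemma~\ref{lem:decode}, the
total error is at least $\beta/2-\gamma/4$.

Scale the inputs into $[-1,1]^N$, where $N=1+R|V|$, and apply
Lemma~\ref{lem:lift}. YES instances become $k$-admissible. In NO instances, every
degree-$k$ PTF has error at least $\beta/2-\gamma/2>\Phi^*-\gamma$.

Finally, suppose that a learner as in the statement exists. On a YES instance,
Markov's inequality shows that its error is at most $\Phi^*-3\gamma/2$ with
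probability at least $\gamma$. Running it $O(1/\gamma)$ times and estimating the
errors on fresh samples distinguishes the two cases with bounded error.
\end{proof}

\subsection{Statistical query learners}
We next allow any classifier as output. A query to the oracle $\mathrm{VSTAT}(n)$
of \cite{FGRVX} is a function $f:\mathcal{X}\times\pmm\to[0,1]$. The oracle may
return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu=\EE_Df$. This
models estimation from $n$ samples.

\begin{theorem}\label{thm:sq}
Fix $a\in(0,k)$. There is $a'>0$ such that the following holds for all large $d$.
Let a randomized learner make at most $\exp(a'd^a)$ queries to
$\mathrm{VSTAT}(d^{2k-2a})$ and output an arbitrary classifier. Then its expected
error is at least $\Phi^*-\gamma$ for some $k$-admissible distribution on
$\{-1,0,1\}^d\times\pmm$ and some valid oracle.
\end{theorem}

Let $U$ be the uniform distribution of $(x,y)\in\pmm^{d-1}\times\pmm$, and put
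\[
M=\binom{d-1}{k},\qquad
\phi(x)=M^{-1/2}\Big(\prod_{j\in S}x_j\Big)_{|S|=k},\qquad \varphi=y\phi(x).
\]
Under $U$, the vector $\varphi$ has unit length and
$\EE_U[\varphi\varphi^{\top}]=I/M$. Let $G$ be a standard Gaussian variable and
$g$ a standard Gaussian vector in $\RR^M$. Appendix~\ref{app:conc} proves the
following estimate.

\begin{lem}\label{lem:conc}
Let $H:\RR\to\RR$ be smooth and compactly supported, with
$\EE[H(G)G^j]=\EE[G^j]$ for $j=0,1,2,3$. For a function $f$ of $(x,y)$, set
$\Delta_f(g)=\EE_U[f\cdot(H(\ip{g}{\varphi})-1)]$. There is $C=C(k,H)$ such that,
for all $t>0$,
\[
\PP_g\big\{|\Delta_f(g)|>t\norm{f}_{2,U}\big\}\leq Ce^{-Mt/C}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
\emph{The one-dimensional law.}
Let $b$ be a sign of mean $s$ and let $\xi=b-s$, so that $\EE\xi^3=-2s(1-s^2)$. For
small $\delta>0$, form the independent sum
\[
\tilde\xi=\xi+A(B-\delta)+\delta\nu.
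\]
Here $B$ is Bernoulli with mean $\delta$, $\nu$ has a fixed smooth, symmetric,
compactly supported density, and $A^3\delta(1-\delta)(1-2\delta)=2s(1-s^2)$. Third
moments of independent centered variables add, so
$\EE\tilde\xi=\EE\tilde\xi^3=0$. Also $\EE(\tilde\xi-\xi)^2=O(\delta^{1/3})$. Since
$\xi$ is never zero, \eqref{eq:hard} lets us fix $\delta$ such that
\begin{equation}\label{eq:slack}
\beta\,\PP\{\tilde\xi\leq0\}<\eta,\qquad
\beta\,\EE(|\tilde\xi|-1)^2<\epsilon^2.
\end{equation}
Let $\sigma^2=\EE\tilde\xi^2$, and let $H$ be the density of $\tilde\xi/\sigma$
relative to the standard Gaussian law. It meets the hypotheses of
Lemma~\ref{lem:conc}.

\emph{The distributions.}
With probability $1-\beta$, the distribution $D_g$ outputs $(x_0,x)=(1,0)$ and
$y=1$. Otherwise it sets $x_0=0$ and draws $(x,y)$ with density
$H(\ip{g}{\varphi})/Z_g$ relative to $U$, where $Z_g=\EE_UH(\ip{g}{\varphi})$.
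Define $D_\circ$ in the same way, with $U$ itself in the second branch. Every
classifier has error at least $\beta/2$ under $D_\circ$.

For bounded $h$, the random variable $\EE_Uh(\ip{g}{\varphi})$ has mean $\EE h(G)$.
By the Hermite expansion of $h$, its variance is at most
$\norm{h}_\infty^2\EE|\ip{\varphi}{\varphi'}|\leq\norm{h}_\infty^2M^{-1/2}$, where
$\varphi'$ is an independent copy of $\varphi$. Apply this to $H(z)$,
$H(z)\mathbf{1}\{z\leq0\}$ and $H(z)(\sigma|z|-1)^2$. By \eqref{eq:slack}, with
probability $1-o(1)$ we have $Z_g\geq1/2$ and $D_g$ is $k$-admissible, as
witnessed by $p=x_0+\sigma\ip{g}{\phi(x)}$ and $c=\sign[p]$.

\emph{One query.}
Let $n=d^{2k-2a}$ and fix a query $f$. Write $\mu_\circ$ and $\mu$ for its means
under $D_\circ$ and $D_g$, and put $\bar f=f-\EE_Uf$ on the second branch. Then
\[
\mu-\mu_\circ=\beta\Delta_{\bar f}(g)/Z_g,\qquad
\mu_\circ(1-\mu_\circ)\geq\operatorname{Var}_{D_\circ}f
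\geq\beta\norm{\bar f}_{2,U}^2.
\]
By Lemma~\ref{lem:conc}, $|\Delta_{\bar f}|\leq\norm{\bar f}_{2,U}/(4\sqrt n)$
except with probability $\exp(-\Omega(d^a))$. If this holds and $Z_g\geq1/2$, then
$e=|\mu-\mu_\circ|$ satisfies
\[
4ne^2\leq\mu_\circ(1-\mu_\circ)\leq\mu(1-\mu)+e.
\]
Either $e\leq1/n$, or $e<ne^2$ and so $3ne^2\leq\mu(1-\mu)$. In both cases
$\mu_\circ$ is a valid answer for $D_g$.

\emph{All queries.}
Let the oracle return $\mu_\circ$ whenever this is valid, and $\mu$ otherwise. Fix
the learner's random bits and run it on the exact means under $D_\circ$. This
gives a list of queries and an output $\hat g$, none of which depends on $g$.
Append the query $\mathbf{1}\{\hat g\neq y\}$. For small enough $a'$, a union bound
shows that, with probability $1-o(1)$, $D_g$ is $k$-admissible and all these
answers are valid for it. The learner then outputs $\hat g$ on $D_g$ too, with
error at least $\beta/2-n^{-1/2}$. Averaging over the random bits gives a
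$k$-admissible $D_g$ on which the expected error is at least $\beta/2-o(1)$. This
exceeds $\Phi^*-\gamma$ for large $d$.
\end{proof}

\section{Learning Other Hypothesis Classes}
We close with the generalized approximated classes of \cite{HS21}, in which an
arbitrary feature space replaces the polynomials.

\begin{theorem}
Let $\mathcal{H}$ be the span of $m$ square-integrable functions, and suppose that
each member of $\mathcal{C}$ is within $\Ltwo$ distance $\epsilon$ of
$\mathcal{H}$. Algorithm~\ref{alg}, run over $\mathcal{H}$, has expected error at
most $\Phi^*+r_{m+1,n}(\Phi^*)$, where $\Phi^*=\Phi^*(\Popt,\epsilon)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:scale} applies to any function $p$. The proof of
Lemma~\ref{lem:alg} uses polynomials only to bound the VC dimension of the
outputs, which is now at most $m+1$. The proof of Theorem~\ref{thm:main} thus
applies unchanged.
\end{proof}

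\appendices
\section{Proof of Lemma \ref{lem:alg}}\label{app:alg}
For $\theta$ uniform on $[-1,1]$, we have
$\PP\{\sign[t-\theta]\neq y\}\leq(1-yt)_+/2$. Hence the empirical error $\hat e$ of
$\hat g$ is at most half the empirical hinge loss of $\hat p$, and so at most half
that of $q$. This gives $\EE\hat e\leq L(q)$.

Degree-$k$ PTFs have VC dimension at most $m$. We use two standard consequences
\cite[Sections 3 and 5]{BBL}. First, the expected largest deviation between true
and empirical error is $O(\sqrt{m/n})$. Second, with probability at least $1-1/n$,
\[
\err(\hat g)\leq\hat e+2\sqrt{\hat e\Delta}+4\Delta,\qquad
\Delta=\frac{m\log(2n+1)+\log(4n)}{n}.
\]
The first gives the first expression in $r_{m,n}$. The second gives the other,
since $\EE\sqrt{\hat e}\leq\sqrt{L(q)}$ by Jensen's inequality. \qed

\section{Proof of Lemma \ref{lem:square}}\label{app:square}
The first three steps treat the uniform distribution. We write $\hat f(S)$ for
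Fourier coefficients. The noise operator $T_t$ multiplies $\hat f(S)$ by
$e^{-t|S|}$ and is a contraction in the supremum norm \cite{OD}.

\paragraph{A bounded approximator}
Fix a smooth, even, compactly supported $\chi:\RR\to[0,1]$ that equals $1$ on
$[-1,1]$. Write $\chi(z)=\int e^{i\theta z}\check\chi(\theta)\,d\theta$, where
$\check\chi$ is real, even and integrable. For a standard Gaussian $G$ and
$z\geq0$, let
\[
\psi(z)=\EE\chi(\sqrt z\,G)=\int e^{-z\theta^2/2}\check\chi(\theta)\,d\theta
=\int_0^\infty e^{-zt}\kappa(t)\,dt.
\]
The integrable function $\kappa$ comes from the substitution $t=\theta^2/2$, and
we set it to zero for $t<0$. We have $0\leq\psi\leq1$, $\psi(0)=1$ and
$1-\psi(z)\leq\PP\{|G|>z^{-1/2}\}\leq e^{-1/(2z)}$. Translation is continuous in
$\Lone(\RR)$, so there is an absolute constant $a\in(0,1/2]$ with
$\int|\kappa(t)-\kappa(t-a)|\,dt\leq1/2$.

Put $J=k\log(8/\gamma)$, $T=T_{a/J}$ and $V=\int_0^\infty T_{t/J}\kappa(t)\,dt$. The
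operator
\[
(I-T)V=\int_0^\infty T_{t/J}\big(\kappa(t)-\kappa(t-a)\big)\,dt
\]
has norm at most $1/2$ in the supremum norm. Define
\[
f=V\sum_{i\geq0}\big((I-T)V\big)^ic,\qquad u=Tf.
\]
Both functions are bounded by the absolute constant $B=2\int|\kappa|$.

Let $\psi_j=\psi(j/J)$ and $z_j=e^{-aj/J}$. At level $j$, the Fourier coefficients
of $c-u$ are those of $c$ multiplied by
\[
1-\frac{z_j\psi_j}{1-(1-z_j)\psi_j}=\frac{1-\psi_j}{1-(1-z_j)\psi_j}\in[0,1].
\]
The denominator is at least $1/2$, since $(1-z_j)\psi_j$ is an eigenvalue of
$(I-T)V$. For $j\leq k$, the multiplier is therefore at most
$2e^{-J/(2k)}=\sqrt{\gamma/2}$. Parseval's identity gives
\begin{equation}\label{eq:u}
\norm{c-u}_2^2\leq\sum_{|S|>k}\hat c(S)^2+\gamma/2\leq\norm{c-p}_2^2+\gamma/2.
\end{equation}

\paragraph{Squaring the error}
We construct a fixed polynomial $F$ with
\begin{equation}\label{eq:F}
|F(t)-b|\leq(t-b)^2\qquad\text{for } |t|\leq B,\ b\in\pmm.
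\end{equation}
Choose a polynomial $h$ within $(1+B)^{-2}(1+B^2)^{-1}$ of $t/(2+2t^2)$ on
$[-B,B]$, and set
\[
F(t)=\frac{2t}{1+t^2}+t^2(1-t^2)^2\Big(\frac{t}{2+2t^2}-h(t)\Big).
\]
This is a polynomial, because $1+t^2$ divides $4+t^2(1-t^2)^2$. Its first term is
at distance $(t-b)^2/(1+t^2)$ from $b$. Its second term has absolute value at most
$t^2(t-b)^2/(1+t^2)$ on $[-B,B]$. This proves \eqref{eq:F}. By \eqref{eq:u}, the
function $v=F(u)$ satisfies
\begin{equation}\label{eq:v}
\norm{c-v}_1\leq\norm{c-p}_2^2+\gamma/2.
\end{equation}

\paragraph{Fourier decay}
Let $x^{\oplus A}$ be $x$ with the coordinates in $A$ flipped. Put
$\nabla_ih(x)=(h(x)-h(x^{\oplus\{i\}}))/2$ and $\nabla_S=\prod_{i\in S}\nabla_i$.
Consider the norms
\[
N_\lambda(h)=\max_x\Big(\sum_S\lambda^{|S|}\,(\nabla_Sh(x))^2\Big)^{1/2},
\]
which increase with $\lambda$. Iterating the one-coordinate product rule gives
\[
\nabla_S(hh')(x)=\sum_{A\subseteq S}\nabla_Ah(x)\,
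(\nabla_{S\setminus A}h')(x^{\oplus A}).
\]
The sum has $2^{|S|}$ terms, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:prod}
N_{\lambda/2}(hh')\leq N_\lambda(h)N_\lambda(h').
\end{equation}

Let $\rho=e^{-a/J}$ and extend $f$ multilinearly, so that $u(x)=f(\rho x)$. Fix
$x$, and let $Z$ have independent $\pm1$ coordinates with means $\rho x_i$. In the
Taylor expansion
$f(Z)=\sum_S\partial_Sf(\rho x)\prod_{i\in S}(Z_i-\rho x_i)$ the terms are
orthogonal. Hence
\[
B^2\geq\EE f(Z)^2=\sum_S(1-\rho^2)^{|S|}(\partial_Sf(\rho x))^2
=\sum_S(\rho^{-2}-1)^{|S|}(\nabla_Su(x))^2.
\]
Thus $N_{2a/J}(u)\leq B$. Put $\lambda=2^{-\deg F}\cdot2a/J\leq1$. By
\eqref{eq:prod}, $N_\lambda(u^j)\leq B^j$ for all $j\leq\deg F$, so
$N_\lambda(v)\leq C$ for an absolute constant $C$. Averaging over $x$ and using
$\EE(\nabla_Sv)^2=\sum_{S'\supseteq S}\hat v(S')^2$, we obtain
\begin{equation}\label{eq:decay}
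\sum_S(1+\lambda)^{|S|}\hat v(S)^2\leq C^2.
\end{equation}

\paragraph{General product distributions}
Let $\omega=(X^{+1},X^{-1})$ be two independent samples from the product
distribution, and let $b\in\pmm^d$ be uniform and independent of $\omega$. The
vector $X$ with $X_i=X_i^{b_i}$ has that same product distribution. For a function
$h$, write $h_\omega(b)=h(X)$. Then $p_\omega$ has degree at most $k$ in $b$.

Apply the previous steps to $c_\omega$ and call the result $v^\omega$. Set
$\bar v(x)=\EE[v^\omega(b)\mid X=x]$. Jensen's inequality and \eqref{eq:v} give
\[
\norm{c-\bar v}_1\leq\EE_\omega\norm{c_\omega-p_\omega}_2^2+\gamma/2
\leq\epsilon^2+\gamma/2.
\]
Let $q$ be the orthogonal projection of $\bar v$ onto $\mathcal{P}_K$. Put
$h=\bar v-q$ and $\tau=1/(1+\lambda)$. By \eqref{eq:decay} and the Cauchy--Schwarz
inequality,
\[
\norm{h}_2^2=\ip{h}{\bar v}=\EE_\omega\ip{h_\omega}{v^\omega}
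\leq C\Big(\EE_\omega\sum_S\tau^{|S|}\,\widehat{h_\omega}(S)^2\Big)^{1/2}.
\]
The last expectation is $\EE[h(X)h(X')]$, where $X'$ is obtained by flipping each
$b_i$ independently with probability $(1-\tau)/2$. Flipping $b_i$ replaces $X_i$ by
an independent copy. This resampling multiplies level $j$ of the Fourier expansion
for the product distribution by $((1+\tau)/2)^j\leq e^{-\lambda j/4}$. As $h$ has
only levels above $K$, we conclude that $\norm{h}_2\leq Ce^{-\lambda K/8}$. This is
at most $\gamma/2$ for
$K=\lceil8\lambda^{-1}\log(2C/\gamma)\rceil=O(k\log^2(1/\gamma))$. Therefore
$\norm{c-q}_1\leq\epsilon^2+\gamma$. \qed

\section{Proof of Lemma \ref{lem:decode}}\label{app:decode}
Call $v$ heavy if $\norm{w_v}_\infty>\alpha\norm{w_v}_2$, and suppose that at least
$\alpha|V|$ vertices are heavy. For heavy $v$, define
\[
A_v=\Big\{i:|w_{v,i}|\geq\frac{\alpha}{4}\norm{w_v}_2\Big\},\qquad
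B_v=\Big\{i:|w_{v,i}|\geq\frac{\alpha}{4t}\norm{w_v}_2\Big\}.
\]
Then $1\leq|A_v|\leq16/\alpha^2$ and $|B_v|\leq16t^2/\alpha^2$. Call an edge $e$ good
if, for both endpoints $v$, the vertex $v$ is heavy and $\pi_{e,v}$ is injective
on $B_v$. By properties 1) and 3) of Fact~\ref{fact:lc}, the fraction of good
edges is at least
\[
\alpha^2/2-\kappa(16t^2/\alpha^2)^2=\alpha^2/4.
\]

Let $e=uv$ be good, with $\norm{w_u}_2\geq\norm{w_v}_2$. Pick $i$ with
$|w_{u,i}|>\alpha\norm{w_u}_2$, and let $j=\pi_{e,u}(i)$. The other elements of
$\pi_{e,u}^{-1}(j)$, of which there are fewer than $t$, lie outside $B_u$. So both
sides of \eqref{eq:fold} have absolute value at least
$\frac34\alpha\norm{w_u}_2\geq\frac34\alpha\norm{w_v}_2$. On the right side, the
indices outside $B_v$ contribute at most $\frac14\alpha\norm{w_v}_2$, and at most
one index lies in $B_v$. That index must therefore exist and belong to $A_v$.

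Label each heavy vertex $v$ by an independent uniform element of $A_v$, and label
the others arbitrarily. Each good edge is satisfied with probability at least
$\alpha^4/256$. Some labeling thus satisfies at least a fraction
$\alpha^6/1024=\zeta$ of the edges, which is impossible in a NO instance. \qed

\section{Proof of Lemma \ref{lem:lift}}\label{app:lift}
Put $J=k^2$, choose an integer $M=O(N)$ with $M\geq4NJ/\gamma$, and let
\[
\lambda=\frac{1}{(J+1)(M+1)^J},\qquad \Gamma=k(2N+1)^k(2M^k)^k,\qquad
\delta=\frac{\lambda^N}{2\Gamma}.
\]
These numbers have bit length polynomial in $N$. The map draws $a$ uniformly from
$[M]^N$ and sends $x$ to $(a,z)$, where
\[
z_j=a_j^k+\delta x_j.
\]
Since $x_j=(z_j-a_j^k)/\delta$, an affine function of $x$ is a polynomial of degree
at most $k$ in $(a,z)$. This proves the claim on admissibility.

\paragraph{Anti-concentration}
Let $Q$ be a polynomial of degree at most $J$ in each of $N$ variables, with some
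coefficient of absolute value at least $\Lambda>0$. We claim that
\begin{equation}\label{eq:anti}
\PP_a\{|Q(a)|<\lambda^N\Lambda\}\leq NJ/M\leq\gamma/4.
\end{equation}
First take $N=1$. For any $J+1$ distinct nodes in $[M]$, the Lagrange basis
polynomials have coefficients bounded by $(M+1)^J$. If $|Q|<\lambda\Lambda$ held
at all these nodes, every coefficient of $Q$ would be smaller than $\Lambda$ in
absolute value. So it holds at no more than $J$ points of $[M]$.

For general $N$, substitute the variables one at a time. By the univariate case,
each substitution multiplies the largest absolute coefficient by at least
$\lambda$, except with probability $J/M$. A union bound gives \eqref{eq:anti}.

\paragraph{Reduction to degree one}
Write a polynomial $P$ of degree at most $k$ as
\[
P(a,z)=\sum_jw_j(z_j-a_j^k)+P'(a,z),
\]
where $P'$ contains none of the monomials $a_j^k$. In $P'$, every exponent of
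every $a_j$ is then less than $k$. By uniqueness of division with remainder, the
substitution $z_j=a_j^k$ sends distinct monomials of $P'$ to distinct monomials in
$a$. Let $Q(a)$ be the resulting polynomial. It has degree at most $J$ in each
variable.

Let $\Lambda$ be the largest absolute coefficient of a nonconstant monomial of
$P'$, equivalently of $Q$. There are at most $(2N+1)^k$ monomials, and all
variables are bounded by $2M^k$ on the image of the map. Therefore
\[
\big|P(a,z)-\big(Q(a)+\delta\ip{w}{x}\big)\big|\leq\Lambda\delta\Gamma
=\lambda^N\Lambda/2.
\]
If $\Lambda=0$, the two expressions are equal. Otherwise fix $x$ and apply
\eqref{eq:anti} to $Q+\delta\ip{w}{x}$. In either case,
\[
\sign[P(a,z)]=\sign[Q(a)+\delta\ip{w}{x}]
\]
with probability at least $1-\gamma/4$. For each fixed $a$, the right side is a
degree-one PTF in $x$. As $a$ is independent of $(x,Y)$, its error is at least
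$e$. Hence $\sign[P]$ has error at least $e-\gamma/4$. \qed

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}
We use second-order Gaussian concentration, in the manner of \cite{AW}. Assume
$\norm{f}_{2,U}=1$ and write $\Delta=\Delta_f$. Constants may depend on $k$ and
$H$. For each $(x,y)$ the variable $\ip{g}{\varphi}$ is standard Gaussian, so
$\EE_g\Delta=0$. Bonami's inequality \cite{OD} gives, for every unit vector $w$,
\begin{equation}\label{eq:bonami}
\EE_U\ip{w}{\varphi}^4\leq9^k\big(\EE_U\ip{w}{\varphi}^2\big)^2=9^k/M^2.
\end{equation}

The Hermite coefficients of $H$ of orders $1,2,3$ vanish. By Gaussian integration
by parts, so do those of $H'$ of orders $0,1,2$. Standard Gaussians $G_1,G_2$ with
correlation $\rho$ therefore satisfy
$|\EE[H'(G_1)H'(G_2)]|\leq\norm{H'}_\infty^2|\rho|^3$. We have
$\nabla\Delta=\EE_U[fH'(\ip{g}{\varphi})\varphi]$. Let $(f_1,\varphi_1)$ and
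$(f_2,\varphi_2)$ be independent copies of $(f,\varphi)$. Using
$|f_1f_2|\leq(f_1^2+f_2^2)/2$ and \eqref{eq:bonami}, we get
\[
\EE_g|\nabla\Delta|^2
\leq\norm{H'}_\infty^2\,\EE\big[|f_1f_2|\ip{\varphi_1}{\varphi_2}^4\big]
\leq\norm{H'}_\infty^2\,9^k/M^2.
\]
For every $g$ and unit $w$, the Cauchy--Schwarz inequality and \eqref{eq:bonami}
give
\[
|w^{\top}\nabla^2\Delta(g)\,w|
\leq\norm{H''}_\infty\,\EE_U\big[|f|\ip{w}{\varphi}^2\big]
\leq\norm{H''}_\infty\,3^k/M.
\]
Thus the Euclidean length $|\nabla\Delta|$ has mean $O(1/M)$ and Lipschitz constant
$O(1/M)$.

The Maurey--Pisier inequality \cite{Pisier} states that a Lipschitz function $F$
of $g$ obeys $\norm{F-\EE F}_r\leq C_0\sqrt r\,\norm{\,|\nabla F|\,}_r$ for
$r\geq2$, with $C_0$ absolute. Applied to $|\nabla\Delta|$, it gives
$\norm{\,|\nabla\Delta|\,}_r=O(\sqrt r/M)$. Applied next to $\Delta$, it gives
$\norm{\Delta}_r\leq C_1r/M$. Let $r=Mt/(eC_1)$. If $r\geq2$, Markov's inequality
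yields $\PP\{|\Delta|>t\}\leq e^{-r}$. If $r<2$, the bound $e^{2-r}$ holds
trivially. \qed

\end{document}
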